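\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[2][]{\|#2\|_{#1}}

\begin{document}

\title{The Cost of a Mismatched Adjoint:\\ Nearly Tight Matrix-Vector Bounds for Consistent Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
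\maketitle

\begin{abstract}
We study how many products with $A$ and with a mismatched adjoint $V^T$ are needed to solve a consistent system $Ax=b$ of full column rank $n$. The mismatch need not be small, and $V^TA$ may be singular. Let $\norm{A},\norm{V}\le1$ and $\sigma_{\min}(A)\ge1/\kappa$, let $\delta_j$ be the singular values of $A-V$, and put $\Phi=\sum_j\min\{\kappa^2\delta_j^2,\kappa\}$. Given $\kappa$ and $\Phi$, a randomized method reaches relative residual $\eps$ with $O((\kappa+\Phi)\log^3(3n\kappa)+\kappa\log(1/\eps))$ products. Conversely, if the mismatch may have rank $r$ and norm $\delta\ge1/\kappa$, then every randomized method needs $\Omega(\min\{n,\kappa+r\min\{\kappa^2\delta^2,\kappa\}\})$ products, already for a small constant $\eps$. At this accuracy, the two bounds determine the worst-case cost up to logarithmic factors for such mismatches, for Schatten-$p$ balls with $p\le2$, and for arbitrary bounds on the Frobenius errors of low-rank approximation of the mismatch.
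\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a linear system
\begin{equation}
Ax=b \label{eq:system}
\end{equation}
with $n$ unknowns is given through two routines. One evaluates $x\mapsto Ax$. The other is meant to evaluate the adjoint, but returns $V^Ty$ for a different matrix $V$. This is common in tomography, where projector and backprojector are discretized separately~\cite{ZG}. Lorenz, Rose and Sch\"opfer~\cite{LRS} gave spectral conditions under which the randomized Kaczmarz method tolerates such a \emph{mismatched adjoint}. Their conditions hold when $V$ is close enough to $A$, and similar ones govern Landweber-type iterations~\cite{EH}. When they fail, one can enforce convergence by a shift, which changes the limit~\cite{DHHR}, or apply GMRES to $AV^T$ or $V^TA$~\cite{HHM}.

Started at zero, all these methods search in the range of $V^T$. A mismatch of rank one and norm $\sigma_{\min}(A)$ can make $V$ rank deficient, and then they can miss the solution altogether. Methods that use only $A$, such as random descent~\cite{LST}, are immune to this. However, Derezi\'nski, Epperly and Meyer~\cite{DEM} showed that without any adjoint, order $n$ products are needed in the worst case. With the exact adjoint, the optimal number for condition number $\kappa$ and accuracy $\eps$ has order $\kappa\log(1/\eps)$. See~\cite{HHT,CEMMU} for further results without the adjoint. We are not aware of matching bounds between these two extremes, so we ask:
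\emph{How much work does a mismatch cost, if $V^T$ is used in the best possible way?}

This paper answers the question, in the worst case and up to logarithmic factors, for consistent systems with full column rank and for several natural classes of mismatches. Scale the matrices so that $\norm A,\norm V\le1$ and $\sigma_{\min}(A)\ge1/\kappa$. On top of the $\kappa$ products that are needed anyway, each singular value $\delta\ge1/\kappa$ of $A-V$ then costs
\[
\min\{\kappa^2\delta^2,\ \kappa\}
\]
products, until the total reaches $n$. The upper bound comes from a method that calibrates $V^T$ with random forward products and then runs GMRES. It needs no condition on the spectrum of $V^TA$. The lower bound holds for all adaptive randomized methods.

\section{The overdetermined consistent case}
\label{sec:results}

Let $A,V\in\RR^{m\times n}$ with $m\ge n$, let $0<\sigma\le1$ and put $\kappa=1/\sigma$ and $\Lambda=\log(3n\kappa)$. We call the pair $(A,V)$ \emph{admissible} if
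\[
\norm A\le1,\qquad \norm V\le 1,\qquad \sigma_{\min}(A)\ge\sigma .
\]
The mismatch $E=A-V$ has singular values $\delta_1\ge\dots\ge\delta_n$. Its Frobenius distance to the matrices of rank at most $k$ is $\tau_k(E)=(\sum_{j>k}\delta_j^2)^{1/2}$. We define its \emph{price} as
\begin{equation}
\Phi(E)=\sum_{j=1}^n\min\{\kappa^2\delta_j^2,\kappa\}
=\min_{0\le k\le n}\big(\kappa k+\kappa^2\tau_k(E)^2\big).
\label{eq:price}
\end{equation}

A \emph{method} receives $b\in\rg A$ and may compute forward products $Ax$ and backward products $V^Ty$ with vectors chosen adaptively and at random. Arithmetic is exact and only products are counted. The method \emph{reaches accuracy $\eps$} on a class of pairs if, for every pair in the class and every $b\in\rg A$, its output satisfies $\norm{Ax-b}\le\eps\norm b$ with probability at least $2/3$. Note that $n$ products always suffice, since they reveal $A$. In each class below $n$ and $\sigma$ are fixed and $m$ is arbitrary. We write $\hat x$ for the solution of~\eqref{eq:system} and $P_X$ for the orthogonal projection onto $X$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

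\begin{thm}
\label{thm:upper}
Let $k\ge0$ be an integer, $\tau\ge0$ and $0<\eps<1$. There is a method that reaches accuracy $\eps$ on the admissible pairs with $\tau_k(E)\le\tau$ and uses at most
\begin{equation}
C\big(\kappa(k+1)\Lambda+\kappa^2\tau^2\Lambda^3+\kappa\log(1/\eps)\big)
\label{eq:upper}
\end{equation}
products. In particular, $C((\kappa+F)\Lambda^3+\kappa\log(1/\eps))$ products suffice on the admissible pairs with $\Phi(E)\le F$.
\end{thm}

\begin{thm}
\label{thm:lower}
There is an absolute constant $\eps_0>0$ with the following property. Let $r\ge0$ be an integer and $\delta\ge\sigma$. Every method that reaches accuracy $\eps_0$ on the admissible pairs with $\rank E\le r$ and $\norm E\le\delta$ uses, in the worst case, at least
\[
c\min\big\{n,\ \kappa+r\min\{\kappa^2\delta^2,\kappa\}\big\}
\]
products.
\end{thm}

The theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Together they give the following result.

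\begin{cor}
\label{cor:tight}
Consider the admissible pairs that satisfy one of the following conditions, and let $F$ be the corresponding number.
\begin{center}
\begin{tabular}{cll}
\toprule
&condition&$F$\\
\midrule
(a)&$\rank E\le r$ and $\norm E\le\delta$, where $\delta\ge\sigma$&$r\min\{\kappa^2\delta^2,\kappa\}$\\
(b)&$\tau_k(E)\le t_k$ for $0\le k\le n$, where $t_k\ge0$&$\min_k(\kappa k+\kappa^2t_k^2)$\\
(c)&$(\sum_j\delta_j^p)^{1/p}\le\gamma\sigma$, where $0<p\le2$&$\gamma^p\kappa^{1-p/2}$\\
\bottomrule
\end{tabular}
\end{center}
The least number $Q$ of products with which accuracy $\eps_0$ can be reached on this class satisfies
\[
c\min\{n,\kappa+F\}\le Q\le C\Lambda^3\min\{n,\kappa+F\}.
\]
\end{cor}

\begin{proof}
In each case $\Phi(E)\le F$; for (c) use $\min\{u^2,\kappa\}\le u^p\kappa^{1-p/2}$. This gives the upper bound. The lower bound for (a) is Theorem~\ref{thm:lower}.

For (b) and (c) put $r=\lfloor F/(2\kappa)\rfloor$. Both classes contain all admissible pairs with $\rank E\le r$ and $\norm E\le\sqrt\sigma$. Indeed, in (b) we have $t_k^2\ge\sigma^2(F-\kappa k)\ge r\sigma\ge\tau_k(E)^2$ for $k<r$, and $\tau_k(E)=0$ for $k\ge r$. In (c) we have $r\sigma^{p/2}\le(\gamma\sigma)^p$. Theorem~\ref{thm:lower} with $\delta=\sqrt\sigma$ gives $Q\ge c\min\{n,\kappa(r+1)\}$, and $\kappa(r+1)\ge(\kappa+F)/3$.
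\end{proof}

\begin{rem}[Two scales for the mismatch]
Ignore logarithmic factors and the cap at $n$. A mismatch of rank $r$ whose norm is a constant multiple of $\sigma$ can defeat the methods of~\cite{LRS,EH,HHM}, yet the system can be solved with $\kappa+r$ products. As the norm increases, the extra cost grows quadratically. It saturates at $\kappa r$ when the norm reaches $\sqrt\sigma$, the geometric mean of the bounds on the extreme singular values of $A$. In particular, a mismatch of rank $n/\kappa$ and norm $\kappa^{-1/2}$ can make $V^T$ no more useful than having no adjoint at all.
\end{rem}

\begin{rem}[Relation to the results of Derezi\'nski, Epperly and Meyer]
The cases $r=0$ and $r=n$ of Corollary~\ref{cor:tight}(a) are the two extremes treated in~\cite{DEM}. That paper also shows that, in large dimension, the term $\kappa\log(1/\eps)$ in~\eqref{eq:upper} is necessary even for $V=A$.
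\end{rem}

A \emph{Gaussian} matrix has independent standard normal entries. We use four published facts about such a matrix $G$.
\begin{enumerate}
\item[(G1)] For fixed $S,T$ it holds that $\EE\norm{SGT}\le\norm S\norm[F]T+\norm[F]S\norm T$ \cite[Proposition 10.1]{HMT}.
\item[(G2)] If $G$ is $j\times(j+p)$ with $j,p\ge2$, then $\EE\norm{G^+}\le e\sqrt{j+p}/p$ and $\EE\norm[F]{G^+}^2=j/(p-1)$ \cite[Proposition 10.2]{HMT}.
\item[(G3)] If $G$ is $d\times s$ with $d\le s$, then with probability at least $1-2e^{-u^2/2}$ all its singular values are within $\sqrt d+u$ of $\sqrt s$ \cite[Theorem II.13]{DS}.
\item[(G4)] If $G$ and a fixed $S$ are $n\times n$, then $\PP(\norm{(S+\eta G)^{-1}}\ge u)\le2.35\sqrt n/(\eta u)$ for $\eta,u>0$ \cite[Theorem 3.3]{SST}.
\end{enumerate}

\section{Calibrating the adjoint}
\label{sec:upper}

Neither $Ex$ nor $E^Ty$ is available directly. What can be evaluated is
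\begin{equation}
\scp{g}{E^Ty}=\scp{Ag}{y}-\scp{g}{V^Ty},
\label{eq:bilinear}
\end{equation}
which was used in~\cite{BLSW} to compute $\norm E$. For a Gaussian $G\in\RR^{n\times s}$ we can therefore form $\frac1sGG^TE^Ty$. As in~\cite{LST}, this is an unbiased estimate, here of the missing part $E^Ty$ of the adjoint. It is very inaccurate, since its mean squared error is $\frac{n+1}s\norm{E^Ty}^2$. Our aim is to arrange that this error, although large in norm, keeps the spectrum inside a suitable ellipse.

To do so we split $E^T$ into layers of increasing rank and decreasing norm, in the manner of multilevel Monte Carlo~\cite{Giles}, and give each layer its own probes. The layer of lowest rank is left uncorrected, because GMRES removes it at a cost of about $\kappa$ products per dimension. A small random perturbation ensures invertibility. The result is Algorithm~\ref{alg:cal}, whose last step is the AB-GMRES method of~\cite{HHM} with a new backprojector. All random matrices in it are independent, and $C_1,C_2$ are large absolute constants.

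\begin{algorithm}[h]
\caption{GMRES with calibrated adjoint}
\label{alg:cal}
\begin{algorithmic}[1]
\REQUIRE $b$, parameters $\sigma,k,\tau$ and a number of steps $t$
\STATE put $j_l=2^l(2k+2)$ and let $L\ge0$ be minimal with $j_L\ge C_1\kappa^2\tau^2$
\STATE put $s=\lceil C_2\Lambda^2j_L\rceil$ and $\eta=\sigma/(2800\sqrt n)$
\STATE for $l=0,\dots,L$ draw Gaussian $Y_l\in\RR^{m\times2j_l}$ and $H_l\in\RR^{n\times4j_l}$, compute $V^TY_l$ and $AH_l$, and define (without forming it)
\[K_l=E^TY_l\,(H_l^TE^TY_l)^+H_l^TE^T\]
\STATE for $l=1,\dots,L$ draw a Gaussian $G_l\in\RR^{n\times s}$ and compute $AG_l$
\STATE draw a Gaussian $Z\in\RR^{m\times n}$ and define
\[\tilde V^T=V^T+\sum_{l=1}^L\tfrac1sG_lG_l^T(K_l-K_{l-1})+\eta Z^T,\qquad B=\tilde V^TA\]
\STATE return the minimizer of $\norm{Ax-b}$ over $\spn\{B^i\tilde V^Tb:0\le i<t\}$
\end{algorithmic}
\end{algorithm}

By~\eqref{eq:bilinear}, steps 3 and 4 determine the matrices $H_i^TE^TY_i$ and $G_l^TE^TY_i$. For any $y$, the single product $V^Ty$ then determines all $H_i^TE^Ty$, hence all $G_l^TK_iy$, and hence $\tilde V^Ty$. So the algorithm uses at most
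\begin{equation}
12j_L+Ls+2t
\label{eq:count}
\end{equation}
products. Either $L=0$ and $j_L=2k+2$, or $j_L<2C_1\kappa^2\tau^2$. In proving Theorem~\ref{thm:upper} we may therefore assume that
\begin{equation}
4j_L\le n,\qquad\text{and}\qquad s\le n\ \text{ if }L\ge1.
\label{eq:sizes}
\end{equation}
Otherwise~\eqref{eq:upper} is at least $n$ for a suitable $C$, and we simply read $A$. Note that~\eqref{eq:sizes} implies $L\le2\Lambda$.

\subsection{Sketching the mismatch}

The matrices $K_l$ are the two-sided sketches of~\cite{CW,TYUC}. We need the following bound for their spectral error, which follows from standard estimates.

\begin{lem}
\label{lem:sketch}
For $0\le l\le L$ it holds that $\EE\norm{E^T-K_l}\le C\tau_k(E)/\sqrt{j_l}$.
\end{lem}

\begin{proof}
We drop the index $l$ and write $\tau_k=\tau_k(E)$. Let the columns of $Q$ be an orthonormal basis of $\rg(E^TY)$ and put $T=(I-QQ^T)E^T$. Theorems 10.5 and 10.6 of~\cite{HMT}, with target rank and oversampling both equal to $j\ge2$, give
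\[
\EE\norm[F]T\le\sqrt3\,\tau_j,\qquad
\EE\norm T\le(1+\sqrt2)\,\delta_{j+1}+e\sqrt{2/j}\;\tau_j .
\]
Since $j\ge2k$, we have $\tau_j\le\tau_k$ and $\delta_{j+1}^2\le\tau_k^2/(j+1-k)\le2\tau_k^2/j$. So $\EE\norm T\le C\tau_k/\sqrt j$.

Almost surely $H^TQ$ has full column rank, and $Q^TE^TY$ has full row rank. With $S=(H^TQ)^+$ this gives $K=QSH^TE^T$, and so
\[
E^T-K=T-QSH^TT .
\]
Given $Y$, the matrices $H^TQ$ and $H^TT$ are independent. The first is Gaussian with $4j$ rows and at most $2j$ columns. Adding columns can only increase the norms of its pseudoinverse, so (G2) yields $\EE\norm S\le e/\sqrt j$ and $\EE\norm[F]S\le2$. By (G1),
$\EE\norm{SH^TT}\le(e/\sqrt j)\,\EE\norm[F]T+2\,\EE\norm T\le C\tau_k/\sqrt j$.
\end{proof}

\subsection{Keeping the spectrum in an ellipse}

The map $z(w)=\sigma^2+2-w-w^{-1}$ sends $\{|w|>1\}$ conformally onto the complement of $[\sigma^2,\sigma^2+4]$. With $\rho=1+\sigma/2$ we define an ellipse and its closed exterior by
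\[
\Gamma=\{z(w):|w|=\rho\},\qquad\Omega=\{z(w):|w|\ge\rho\}.
\]
Since $|z'(w)|\le2$, the length of $\Gamma$ is at most $6\pi$. The point $w_0>1$ with $z(w_0)=0$ satisfies $(w_0-1)^2=\sigma^2w_0$, so $w_0\ge1+\sigma$ and the origin lies outside $\Gamma$. Using $|z(w)|=|w-w_0||w-w_0^{-1}|/|w|$ we obtain
\begin{equation}
w_0/\rho\ge1+\sigma/3\ge e^{\sigma/4},\qquad |z|\ge\sigma^2/6\quad\text{on }\Gamma .
\label{eq:ellipse}
\end{equation}

First we treat a mismatch of small norm.

\begin{lem}
\label{lem:small}
Let $D\in\RR^{n\times m}$ with $\norm D\le\sigma/14$. Then $R(z)=(A^TA-DA-z)^{-1}$ exists for $z\in\Omega$, and $\norm{\sigma AR(z)}\le14$ and $\norm{\sigma^2R(z)}\le14$.
\end{lem}

\begin{proof}
Let $\xi\in[\sigma,1]$ and write $\xi^2=\sigma^2+2-2\cos\varphi$ with $\varphi\in[0,\pi/3]$. Then
\[
|\xi^2-z(w)|=|w-e^{i\varphi}|\cdot|1-e^{-i\varphi}/w|.
\]
Let $|w|\ge\rho$ and, by symmetry, $\operatorname{Im}w\ge0$. The first factor is at least $\sigma/2$. Call the second factor $f$. We have $f\ge1-1/\rho\ge\sigma/3$. The angle between $w$ and $e^{-i\varphi}$ is at least $\varphi$, so also $f^2\ge\sin^2\varphi\ge\frac34(\xi^2-\sigma^2)$. Thus $\xi^2\le(9+\frac43)f^2$, and $|\xi^2-z|\ge\sigma\xi/7$ on $\Omega$.

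For $R_A=(A^TA-z)^{-1}$ this shows $\norm{AR_A}\le7/\sigma$ and $\norm{R_A}\le7/\sigma^2$. The claim follows from $R=R_A(I-DAR_A)^{-1}$ and $\norm{DAR_A}\le1/2$.
\end{proof}

The next lemma is the main step. It says that, apart from the low-rank term $K_0A$, the calibrated matrix has its spectrum inside the same ellipse.

\begin{lem}
\label{lem:resolvent}
Let $\tau_k(E)\le\tau$ and let $C_1,C_2$ be large enough. With probability at least $1-4/50$, the matrix $B_1=B+K_0A$ has no eigenvalue in $\Omega$, and
\[
\norm{(B_1-z)^{-1}}\le28\sqrt n\,\kappa^2\qquad\text{for all }z\in\Omega .
\]
\end{lem}

\begin{proof}
Put $D_l=K_l-K_{l-1}$, $N_l=I-\frac1sG_lG_l^T$ and $D=(E^T-K_L-\eta Z^T)P_{\rg A}$. Since $V^T=A^T-E^T$, the matrix $B_1$ is the last term of the recursion
\[
B_{L+1}=A^TA-DA,\qquad B_l=B_{l+1}-N_lD_lA\quad(l=L,\dots,1).
\]
We add the layers in this order, from the largest rank to the smallest, and write $R_l(z)=(B_l-z)^{-1}$.

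Lemma~\ref{lem:sketch} gives $\EE\norm{D_l}\le C\tau/\sqrt{j_l}$, and (G1) gives $\EE\norm{Z^TP_{\rg A}}\le2\sqrt n$. Moreover, $\sum_l\sqrt{1+\Lambda/j_l}\le C\Lambda$. So, by Markov's inequality and for large $C_1$, each of the bounds
\begin{equation}
\norm{E^T-K_L}\le\frac\sigma{28},\quad
\eta\norm{Z^TP_{\rg A}}\le\frac\sigma{28},\quad
\sum_{l=1}^L\sqrt{j_l+\Lambda}\,\norm{D_l}\le C\tau\Lambda
\label{eq:good}
\end{equation}
fails with probability at most $1/50$. We fix the matrices $Y_l,H_l,Z$ so that~\eqref{eq:good} holds. With an absolute constant $C_3$, to be chosen below independently of $C_2$, define
\[
\theta_l=C_3\norm{D_l}\sqrt{\frac{j_l+\Lambda}s},\qquad
\mu_l=28\kappa\theta_l,\qquad
\alpha_l=14\prod_{i=l}^L(1-\mu_i)^{-1}.
\]
Since $s\ge C_1C_2\Lambda^2\kappa^2\tau^2$, a large $C_2$ ensures $\sum_l\mu_l\le1/2$. Then $14\le\alpha_l\le28$.

Let $\Pi_l$ be the orthogonal projection of $\RR^m$ onto the sum of the row spaces of $K_0,\dots,K_l$. We have $\rank\Pi_l\le4j_l$, $\rank D_l\le3j_l$ and $D_l=D_l\Pi_l$. Let $\cJ_l$ be the set consisting of the matrix $\sigma\Pi_lA$ and the $n$ rows of $\sigma^2I$. We prove for $l=L,\dots,0$:
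\begin{equation}
R_{l+1}\text{ exists on }\Omega,\ \text{ and }\ \sup_{z\in\Omega}\norm{JR_{l+1}(z)}\le\alpha_{l+1}\ \text{ for all }J\in\cJ_l .
\label{eq:induction}
\end{equation}
The bounds for the rows imply $\norm{R_{l+1}}\le28\sqrt n\kappa^2$ on $\Omega$, so the case $l=0$ is our claim. The case $l=L$ is Lemma~\ref{lem:small}.

Let $l\ge1$ and fix $G_{l+1},\dots,G_L$ such that~\eqref{eq:induction} holds. Write $R=R_{l+1}$ and $\alpha=\alpha_{l+1}$, and note that $R$ does not depend on $G_l$. We first show that, with high probability,
\begin{equation}
\sup_{z\in\Omega}\norm{JR(z)N_lD_l}\le\theta_l\alpha\qquad\text{for all }J\in\cJ_l .
\label{eq:noise}
\end{equation}
Fix $J$ and $z\in\Gamma$. The range of $D_l$, together with the real and imaginary parts of the rows of $JR(z)$, spans a subspace $X\subset\RR^n$ of dimension at most $11j_l$. Apply (G3) with $u^2=C'\Lambda$, where $C'$ is absolute. For large $C_2$ we have $\sqrt{11j_l}+u\le\sqrt s$, and so
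\[
\norm{JR(z)N_lD_l}\le\alpha\norm{P_XN_lP_X}\norm{D_l}
\le3\alpha\norm{D_l}\,\frac{\sqrt{11j_l}+u}{\sqrt s}
\]
except with probability $2e^{-u^2/2}$. With the same exceptional probability, $\norm{N_l}\le Cn$. In that case the identity $R(z)-R(z')=(z-z')R(z)R(z')$ gives, for $z,z'\in\Gamma$,
\[
\norm{J(R(z)-R(z'))N_lD_l}\le Cn^{3/2}\kappa^2\alpha\norm{D_l}\,|z-z'|.
\]
Since $s\le n$, a net of $Cn^2\kappa^2$ points on $\Gamma$ makes this at most $\alpha\norm{D_l}/\sqrt s$. We take a union bound over the net and over $\cJ_l$. For suitable $C'$ and $C_3$, the estimate in~\eqref{eq:noise} then holds on $\Gamma$ except with probability $1/(50L)$. It extends to $\Omega$ by the maximum principle, because $R$ is holomorphic there and vanishes at infinity.

Now assume~\eqref{eq:noise} and put $M=\Pi_lARN_lD_l$. Then $\norm M\le\kappa\theta_l\alpha\le\mu_l<1$ on $\Omega$. By Woodbury's formula, $R_l$ exists on $\Omega$ and
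\[
R_l=R+RN_lD_l(I-M)^{-1}\Pi_lAR .
\]
For $J\in\cJ_l$ it follows that
\[
\norm{JR_l}\le\alpha+\theta_l\alpha\,\frac{28\kappa}{1-\mu_l}=\frac{\alpha}{1-\mu_l}=\alpha_l .
\]
As $\Pi_{l-1}=\Pi_{l-1}\Pi_l$, this is~\eqref{eq:induction} for $l-1$. The $L$ steps together fail with probability at most $1/50$.
\end{proof}

\subsection{Removing the low-rank part}

Meromorphic resolvents were used in~\cite{HN} to study Krylov methods under low-rank perturbations. Blechta~\cite{Blechta} bounds the effect of such a perturbation in terms of the one-step contraction factor, which here would lead to $\kappa^2$ in place of $\kappa$. To keep the factor $\kappa$ we use Faber polynomials (see~\cite{Beckermann} for their use with GMRES), weighted with the perturbation determinant.

\begin{lem}
\label{lem:gmres}
Let $B=B_1+T$ be real $n\times n$ matrices with $\rank T\le r$, and let $M\ge1$ and $0<\eps'\le1$. Assume that $\norm T\le M$, $\norm{B^{-1}}\le M$ and $\norm{(B_1-z)^{-1}}\le M$ for all $z\in\Omega$. If
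\[
t\ge4\kappa\log\big(36\kappa^2M(1+M^2)^{2r}/\eps'\big),
\]
then there is a real polynomial $p$ of degree at most $t$ with $p(0)=1$ and $\norm{p(B)}\le\eps'$.
\end{lem}

\begin{proof}
Put $K=(1+M^2)^r$, $R_1(z)=(B_1-z)^{-1}$ and $\Delta(z)=\det(I+TR_1(z))$. On $\Omega$, at most $r$ singular values of $I+TR_1(z)$ exceed $1$, and none exceeds $1+M^2$. So both $|\Delta(z)|$ and the norm of the adjugate of $I+TR_1(z)$ are at most $K$. Hence
\[
\Delta(z)(z-B)^{-1}=-R_1(z)\operatorname{adj}(I+TR_1(z))
\]
is holomorphic on $\Omega$ with norm at most $MK$. In the same way, $1/|\Delta(0)|=|\det(I-TB^{-1})|\le K$.

Let $w(z)$ be the inverse of $z(w)$, and let $h$ be the polynomial part at infinity of $f(z)=\Delta(z)w(z)^t$. It is real and has degree $t$, and $f-h=O(1/z)$. So in Cauchy's formulas for $h(B)$ and $h(0)$ over a large circle we may replace $h$ by $f$. Moving the contour to $\Gamma$ gives
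\[
h(B)=\frac1{2\pi i}\oint_\Gamma f(z)(z-B)^{-1}\,dz,\qquad
h(0)=f(0)+\frac1{2\pi i}\oint_\Gamma\frac{f(z)}z\,dz .
\]
By~\eqref{eq:ellipse} and the choice of $t$,
\[
\norm{h(B)}\le3MK\rho^t,\qquad
|h(0)|\ge\frac{w_0^t}K-18\kappa^2K\rho^t\ge\frac{w_0^t}{2K}.
\]
Thus $p=h/h(0)$ satisfies $\norm{p(B)}\le6MK^2e^{-\sigma t/4}\le\eps'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The matrix $T=-K_0A$ has rank at most $4k+4$. Since $\norm E\le2$ and $\tau_k(E)\le2\sqrt n$, Lemma~\ref{lem:sketch} gives $\norm T\le C\sqrt n$ except with probability $1/50$.

Write $A=Q(A^TA)^{1/2}$, where $Q$ has orthonormal columns. Then $B=(S+\eta Z^TQ)(A^TA)^{1/2}$, where $S$ is independent of the Gaussian matrix $Z^TQ$. By (G4), $\norm{B^{-1}}\le C\kappa\sqrt n/\eta\le Cn\kappa^2$ except with probability $1/50$.

Together with Lemma~\ref{lem:resolvent}, this shows that Lemma~\ref{lem:gmres} applies with $M=Cn\kappa^2$, with probability at least $1-6/50>2/3$. We take $\eps'=\sigma\eps$, for which some $t\le C\kappa((k+1)\Lambda+\log(1/\eps))$ suffices. Because $\tilde V^Tb=B\hat x$, the vector $x=\hat x-p(B)\hat x$ lies in the search space of step 6. It satisfies
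\[
\norm{Ax-b}\le\norm{p(B)}\norm{\hat x}\le\eps\norm b .
\]
The count~\eqref{eq:count} is bounded by~\eqref{eq:upper}. Finally, if $\Phi(E)\le F$, then~\eqref{eq:price} shows that $k=\lfloor F/\kappa\rfloor$ and $\tau=\sigma\sqrt F$ satisfy $\tau_k(E)\le\tau$.
\end{proof}

\begin{rem}[Many right-hand sides]
Steps 1--5 and the event on which they succeed do not depend on $b$. After one calibration, each further system costs $O(\kappa(k+1)\Lambda+\kappa\log(1/\eps))$ products. For $k=0$ this is $O(\kappa\log(3n\kappa/\eps))$, nearly the cost with the exact adjoint.
\end{rem}

\begin{rem}[Singular values far below $\sigma$]
\label{rem:tail}
If $\delta_{k+1}\le\sigma/28$, the term $\kappa^2\tau^2\Lambda^3$ in~\eqref{eq:upper} can be dropped by using $\tilde V=V+\eta Z$. To see this, repeat the proof with $L=0$ and with a best rank-$k$ approximation of $E^T$ in place of $K_0$. So $\Phi$ can overestimate the cost when the mismatch is known to consist mostly of very small singular values. Some assumption like $\delta\ge\sigma$ is therefore needed in Theorem~\ref{thm:lower}.
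\end{rem}

\section{Lower bounds}
\label{sec:lower}

In our hard systems most equations have an exact adjoint, and they determine $\hat x$ up to a null space of dimension $q$. The remaining equations are weak and have no adjoint at all. We show that a method has to explore a fixed fraction of this null space, and that each dimension of it is expensive.

\subsection{Exploring a null space}

We use the usual conditioning principle for Gaussian matrices, as in~\cite{SER,BHSW}. Suppose that $G$ has been applied adaptively to vectors that span $X$, and $G^T$ to vectors that span $Y$. Then, given the answers, the block of $G$ from $X^\perp$ to $Y^\perp$ is still Gaussian. This follows by induction from rotation invariance. Arguments related to the next lemma are used for rectangular Wishart matrices in~\cite{Zhang,Wu}. We include a short proof that covers products from both sides.

\begin{lem}
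\label{lem:null}
Let $G\in\RR^{(d-q)\times d}$ be Gaussian, $\cN=\ker G$ and $2T<d$. If $X$ is the span of the forward queries of an adaptive procedure with at most $T$ products with $G$ and $T$ products with $G^T$, then
\[
\EE\trace(P_XP_\cN)\le\frac{Tq}{d-2T}.
\]
\end{lem}

\begin{proof}
We may assume that the forward queries are orthonormal. Let $x$ be one of them, and let $X_0$ and $Y_0$ be the spans of the earlier forward and backward queries. Put $Y=Y_0+GX_0$. We condition on the earlier answers and, in addition, on the restriction of $G^T$ to $Y$. This fixes $x$ and the subspace
\[
\cL=\{h\in X_0^\perp:P_YGh\in GX_0\},
\]
whose dimension is at least $d-\dim X_0-\dim Y_0\ge d-2T$. The space $\cN_0=P_{X_0^\perp}\cN$ has dimension at most $q$, and
\[
\cN_0=\{h\in X_0^\perp:Gh\in GX_0\}=\{h\in\cL:P_{Y^\perp}Gh=0\}.
\]
By the conditioning principle, the law of $\cN_0$ is invariant under orthogonal maps of $\cL$. So $\EE\norm{P_{\cN_0}x}^2\le q/(d-2T)$. For a unit vector $v\in\cN$ we have $\scp xv=\scp x{P_{X_0^\perp}v}\le\norm{P_{\cN_0}x}$, and hence $\norm{P_\cN x}\le\norm{P_{\cN_0}x}$. Summing over the queries proves the claim.
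\end{proof}

\subsection{Two families of hard systems}

Let $q\ge3$ and $\lambda\ge4$ be integers and $d=q\lambda$. Both families have the form
\[
A_0=\begin{pmatrix}U\\ W/\sqrt{\lambda d}\end{pmatrix},\qquad U\in\RR^{(d-q)\times d},\qquad\cN=\ker U .
\]
Below, $G\in\RR^{(d-q)\times d}$ is Gaussian and $q_0$ is a large absolute integer constant.

\emph{The matched family.} Here $q=3$, $U=G/\sqrt d$, and $W\in\RR^{3\times d}$ is Gaussian and independent of $G$. We put $V_0=A_0$ and let $b$ be the last unit vector.

\emph{The mismatched family.} Here $q\ge q_0$. Let $\hat x$ be uniform on the unit sphere and $W'\in\RR^{4q\times d}$ be Gaussian, with $\hat x,G,W'$ independent. With $g=(\sqrt q/10,0,\dots,0)^T\in\RR^{4q}$ we put
\[
U=\frac{G(I-\hat x\hat x^T)}{\sqrt d},\qquad
W=W'(I-\hat x\hat x^T)+g\hat x^T,\qquad
V_0=\begin{pmatrix}U\\0\end{pmatrix}.
\]
The right-hand side $b=A_0\hat x=(0,g/\sqrt{\lambda d})$ is not random, and $\norm b=1/(10\lambda)$.

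In both families, almost surely $\dim\cN=q$ and the solution $\hat x$ lies in $\cN$.

\begin{lem}
\label{lem:cond}
There is an absolute constant $C_4\ge1$ such that in both families, with probability at least $0.9$,
\begin{equation}
\norm{A_0}\le C_4,\quad
\sigma_{\min}(A_0)\ge\frac1{C_4\lambda},\quad
\norm{A_0-V_0}\le\frac{C_4}{\sqrt\lambda},\quad
\norm b\le\frac{C_4}\lambda\norm{\hat x}.
\label{eq:cond}
\end{equation}
\end{lem}

\begin{proof}
The matrix $\sqrt d\,U$ is Gaussian on $\RR^d$ or on $\hat x^\perp$. So (G2) gives $\EE\norm{U^+}\le C\lambda$ and $\EE\norm[F]{U^+}\le C\sqrt{\lambda d}$. On $\rg U^+=\cN^\perp$, the matrix $W$ acts as an independent Gaussian matrix with at most $4q$ rows. Since $\sqrt q\,\lambda=\sqrt{\lambda d}$, (G1) gives $\EE\norm{WU^+}\le C\sqrt{\lambda d}$. Hence, with probability at least $0.95$,
\[
\norm U\le C,\qquad\norm W\le C\sqrt d,\qquad\norm{U^+}\le C\lambda,\qquad\norm{WU^+}\le C\sqrt{\lambda d}.
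\]
Also with probability at least $0.95$,
\begin{equation}
c\sqrt q\,\norm v\le\norm{Wv}\le C\sqrt q\,\norm v\qquad\text{for all }v\in\cN .
\label{eq:onN}
\end{equation}
In the matched family this is clear, since $W$ acts on $\cN$ as a Gaussian $3\times3$ matrix. In the mismatched family, in an orthonormal basis of $\cN$ starting with $\hat x$, it acts as
\[
\begin{pmatrix}\sqrt q/10&w^T\\0&W''\end{pmatrix}
\]
with Gaussian $w\in\RR^{q-1}$ and $W''\in\RR^{(4q-1)\times(q-1)}$. For large $q_0$, (G3) shows that with the required probability $\norm w\le2\sqrt q$ and the singular values of $W''$ lie in $[\sqrt q/2,4\sqrt q]$. This gives~\eqref{eq:onN}.

The first and third bounds in~\eqref{eq:cond} are now immediate, and the fourth follows from~\eqref{eq:onN} with $v=\hat x$. For the second, write any $x$ as $U^+Ux+v$ with $v\in\cN$. Then $\norm{U^+Ux}\le C\lambda\norm{A_0x}$ and
\[
c\sqrt q\,\norm v\le\norm{Wx}+\norm{WU^+}\norm{Ux}\le C\sqrt{\lambda d}\,\norm{A_0x}.
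\]
So $\norm x\le C\lambda\norm{A_0x}$.
\end{proof}

We set $\eps_0=1/(2C_4^2)$.

\begin{lem}
\label{lem:hard}
Consider a method that reaches accuracy $\eps_0$ on all systems of one of the two families that satisfy~\eqref{eq:cond}. If it uses fewer than $T$ products, then $T\ge cd$.
\end{lem}

\begin{proof}
Suppose that $T<cd$ for a small constant $c$. We can fix the random choices of the method such that, with probability at least $0.6$ over the system, \eqref{eq:cond} holds and the output $x$ has relative residual at most $\eps_0$. In that case
$\norm{x-\hat x}\le C_4\lambda\eps_0\norm b\le\norm{\hat x}/2$. We append $x$ as a last forward query. After orthonormalizing and adding dummy queries, the forward queries are orthonormal vectors $x_1,\dots,x_T$. Their span $X$ satisfies
\begin{equation}
\PP\big(\norm{P_X\hat x}^2\ge\tfrac34\norm{\hat x}^2\big)\ge0.6 .
\label{eq:success}
\end{equation}

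In the matched family we reveal $W$ to the method. Lemma~\ref{lem:null} gives $\EE\trace(P_XP_\cN)\le3T/(d-2T)$. Since $\hat x\in\cN$, this contradicts~\eqref{eq:success}.

For the mismatched family we proceed in three steps.

\emph{Step 1: Little of $\cN$ is explored.} Condition on $\hat x$ and $W$. The method then makes products with the Gaussian matrix $G|_{\hat x^\perp}$, whose kernel $\cN'$ has dimension $q-1$. Let $X'$ be the projection of $X$ onto $\hat x^\perp$. Since $X\subset X'\oplus\RR\hat x$ and $\cN=\cN'\oplus\RR\hat x$, Lemma~\ref{lem:null} gives
\[
\EE\trace(P_XP_\cN)\le1+\EE\trace(P_{X'}P_{\cN'})\le1+\frac{Tq}{d-1-2T}.
\]
For large $q_0$ and small $c$, Markov's inequality yields
\begin{equation}
\PP\Big(\sum_{t=1}^T\norm{P_\cN x_t}^2>\frac q{1000}\Big)\le0.2 .
\label{eq:explored}
\end{equation}

It remains to show that the answers $Wx_t$ cannot steer the explored part towards $\hat x$. Put $a=1/100$ and $a_t=\sum_{i\le t}\scp{\hat x}{x_i}^2$. Let $\nu$ be the first $t$ with $a_t>a$, and $\nu=T+1$ if there is none. Consider the event
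\[
\cF=\Big\{\nu\le T\ \text{ and }\ \sum_{t\le\nu}\norm{P_\cN x_t}^2\le\frac q{1000}\Big\}.
\]
By~\eqref{eq:success} and~\eqref{eq:explored}, $\PP(\cF)\ge0.4$. We compare $\PP$ with the law $\PP_0$ under which $W$ is replaced by a Gaussian matrix independent of $(U,\hat x)$, while the method receives the same vector $b$.

\emph{Step 2: $\cF$ is unlikely under $\PP_0$.} The law of $(U,\hat x)$ is invariant under $(U,\hat x)\mapsto(UO^T,O\hat x)$ for orthogonal $O$, and orthogonal maps of $\cN$ leave $U$ unchanged. So under $\PP_0$, given $U$ and $W$, the queries are fixed and $\hat x$ is uniform on the unit sphere of $\cN$.

Let $t_0\le T$ be maximal with $\sum_{t\le t_0}\norm{P_\cN x_t}^2\le q/1000$, and let $M=\sum_{t\le t_0}P_\cN x_tx_t^TP_\cN$ act on $\cN$. Its eigenvalues $\mu_1,\dots,\mu_q$ lie in $[0,1]$ and have sum at most $q/1000$. On $\cF$ we have $\scp{\hat x}{M\hat x}>a$. Write $\hat x=\xi/\norm\xi$ with a Gaussian vector $\xi$ in $\cN$. Then the conditional probability of $\cF$ is at most
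\[
\EE\exp\Big(\frac{\scp\xi{(M-aI)\xi}}4\Big)=\prod_{i=1}^q\Big(1+\frac{a-\mu_i}2\Big)^{-1/2}.
\]
For $\mu\in[0,1]$ we have $1+\frac{a-\mu}2\ge(1+\frac a2)(1-\frac\mu2)\ge(1+\frac a2)2^{-\mu}$. Therefore
\begin{equation}
\PP_0(\cF)\le(1+a/2)^{-q/2}\,2^{q/2000}\le e^{-q/500}.
\label{eq:null-prob}
\end{equation}

\emph{Step 3: Change of measure.} Fix $U$ and $\hat x$. Under $\PP$, the matrix $W$ is Gaussian conditioned on $W\hat x=g$. Put $S_t=\sum_{i\le t}\scp{\hat x}{x_i}Wx_i$. For fixed queries, the $\PP_0$-law of $W\hat x$ given $Wx_1,\dots,Wx_t$ is normal with mean $S_t$ and covariance $(1-a_t)I$. By Bayes' formula, the likelihood ratio of these answers under $\PP$ and $\PP_0$ is $\psi(a_t,S_t)$ as long as $a_t<1$, where
\[
\psi(u,S)=(1-u)^{-2q}\exp\Big(\frac{\norm g^2}2-\frac{\norm{g-S}^2}{2(1-u)}\Big).
\]
The same formula holds for adaptive queries, since each query is a function of the earlier answers. For the same reason $\nu-1$ is a stopping time, and $\cF$ is determined by the first $\nu-1$ answers. Hence
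\begin{equation}
\PP(\cF)=\EE_0\big[\psi(a_{\nu-1},S_{\nu-1})\mathbf 1_\cF\big].
\label{eq:change}
\end{equation}

Let $\zeta\in\RR^{4q}$ be an independent Gaussian vector and $\bar S=S_{\nu-1}+\sqrt{a-a_{\nu-1}}\,\zeta$. Under $\PP_0$, this is a sum of conditionally normal increments with predictable variances that add up to exactly $a$. Thus $\EE_0\exp(i\scp y{\bar S}+a\norm y^2/2)=1$ for all $y$, which means that $\bar S$ is normal with mean $0$ and covariance $aI$. Convolution of normal densities shows that the average of $\psi(a,\bar S)$ over $\zeta$ is $\psi(a_{\nu-1},S_{\nu-1})$. By Jensen's inequality and a Gaussian integral,
\[
\EE_0\,\psi(a_{\nu-1},S_{\nu-1})^2\le\EE_0\,\psi(a,\bar S)^2
=(1-a^2)^{-2q}\exp\Big(\frac{a\norm g^2}{1+a}\Big)\le e^{q/1000}.
\]
We average over $U$ and $\hat x$ and apply the Cauchy--Schwarz inequality to~\eqref{eq:change}. With~\eqref{eq:null-prob} this gives $\PP(\cF)\le e^{-q/2000}$. For large $q_0$ it contradicts $\PP(\cF)\ge0.4$.
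\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At least one product is always needed, since no output works for both $(A,V,b)$ and $(-A,-V,b)$ when $b\ne0$. This settles all cases in which the claimed bound is a bounded quantity, and it absorbs the extra query in Lemma~\ref{lem:hard}.

Let $d\le n$. We multiply $A_0,V_0,b$ by $C_4\lambda\sigma$, append an identity block of size $n-d$ to both matrices, and append zeros to $b$. This does not make the problem easier. If~\eqref{eq:cond} holds, the resulting pair satisfies
\[
\sigma_{\min}(A)\ge\sigma,\qquad
\norm V\le\norm A\le\max\{1,C_4^2\lambda\sigma\},\qquad
\norm E\le C_4^2\sqrt\lambda\,\sigma .
\]
The matched family with $\lambda=\lfloor\min\{\kappa/C_4^2,n/3\}\rfloor$ has $E=0$ and gives the lower bound $c\min\{n,\kappa\}$.

It remains to prove the bound $c\min\{n,r\lambda_*\}$, where $\lambda_*=C_4^{-4}\min\{\kappa^2\delta^2,\kappa\}$. If $r<4q_0$ or $n<4q_0$, it follows from the bounds already shown. So let $r,n\ge4q_0$.

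If $\lambda_*\ge4$, we use the mismatched family with
\[
\lambda=\lfloor\min\{\lambda_*,n/q_0\}\rfloor\ge4,\qquad
q=\lfloor\min\{r/4,n/\lambda\}\rfloor\ge q_0 .
\]
Under~\eqref{eq:cond} the pair is admissible, with $\rank E\le4q\le r$ and $\norm E\le\delta$. Moreover $c\min\{n,r\lambda_*\}\le d\le n$, so Lemma~\ref{lem:hard} applies.

If $\lambda_*<4$, it suffices to prove the bound $c\min\{n,r\}$. Take $A=\sigma O\oplus I$ and $V=0\oplus I$ with an orthogonal matrix $O$ of order $d=\min\{n,r\}$. Backward products give no information on $O$. By~\cite[Theorem 1.2]{DEM}, reaching relative residual $1/2$ with probability $2/3$ on orthogonal systems of order $d$ requires $\lceil d/2\rceil$ forward products, once $d$ exceeds an absolute constant.
\end{proof}

The last two remarks show that Theorem~\ref{thm:upper} needs both randomization and consistency, even for a mismatch of rank one.

\begin{rem}[Deterministic methods]
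For $\kappa=1$ and $\rank E=1$, a deterministic method needs $n$ products to reach any $\eps<1$, whereas~\eqref{eq:upper} is $O(\log(3n/\eps))$. Let $b\in\RR^n$ be a unit vector. An adversary builds an isometry $J$ from a growing subspace of $\RR^n$ into $b^\perp$. It answers a forward query $x$ by $Jx$ and a backward query $y$ by $J^{-1}P_{b^\perp}y$, each time extending $J$ by at most one dimension. After at most $n-1$ queries, it extends $J$ to a hyperplane $u^\perp$ with $\norm u=1$. The answers then agree with $V=JP_{u^\perp}$ and with both orthogonal matrices $A=V\pm bu^T$. For any output $x$, one of the two residuals is at least $1$.
\end{rem}

\begin{rem}[Inconsistent systems]
Let $A=2^{-1/2}(I,w)^T$ and $V=2^{-1/2}(I,0)^T$, with $w$ uniform on the unit sphere of $\RR^n$, and let $b$ be the last unit vector. Then $\kappa=\sqrt2$ is admissible, and the least squares solution is $w/\sqrt2$. The products reveal only inner products with $w$. By rotation invariance, $T$ orthonormal queries with span $X$ give $\EE\norm{P_Xw}^2=T/n$. Appending the output as a query shows that relative error $1/2$ with probability $2/3$ requires at least $n/2-1$ products.
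\end{rem}

\section{A row-action variant}
\label{sec:kaczmarz}

Algorithm~\ref{alg:cal} stores many vectors. If memory matters more than the dependence on $\kappa$, one can draw a fresh probe in each step of the iteration from~\cite{LRS}. This combines the adjoint sampling of~\cite{LST} with $V$ as a control variate, a device known from gradient sketching and zeroth-order optimization~\cite{SEGA,RQM}. Let $a_i^T$ and $v_i^T$ be the rows of $A$ and $V$. The rows of $A$ enter only through two inner products per step.

\begin{thm}
Let $A\hat x=b$ with $\sigma_{\min}(A)\ge\sigma$, let $V$ be arbitrary, and let $w_i>0$ satisfy $w_i\ge\norm{a_i}^2+(n-1)\norm{a_i-v_i}^2$. In each step, choose $i$ with probability $w_i/\sum_jw_j$ and, independently, a vector $g$ of independent random signs. Put
\[
x_{k+1}=x_k-\frac{\scp{a_i}{x_k}-b_i}{w_i}\big(v_i+\scp{a_i-v_i}g\,g\big).
\]
Then $\EE\norm{x_{k+1}-\hat x}^2\le\big(1-\sigma^2/\sum_jw_j\big)\,\EE\norm{x_k-\hat x}^2$.
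\end{thm}

\begin{proof}
Given $i$, the direction $v_i+\scp{a_i-v_i}gg$ has mean $a_i$. Since $\norm g^2=n$, its expected squared norm is $\norm{a_i}^2+(n-1)\norm{a_i-v_i}^2\le w_i$. So, given $x_k$ and $i$, the expected squared error decreases by at least $\scp{a_i}{x_k-\hat x}^2/w_i$. The average of this over $i$ is $\norm{A(x_k-\hat x)}^2/\sum_jw_j$.
\end{proof}

With the smallest weights and $V=A$, this is the result of Strohmer and Vershynin~\cite{SV}. For an admissible pair, the smallest weights reduce the root mean square error by a factor $\eps$ in $O(\kappa^2(1+\norm[F]E^2)\log(1/\eps))$ sweeps of $m$ steps. The mismatch again enters through $\kappa^2\norm[F]E^2$, as in the case $k=0$ of Theorem~\ref{thm:upper}.

\section{Conclusion}
\label{sec:conclusion}

For a consistent system with full column rank, a mismatched adjoint can remain useful far beyond the range in which the standard iterations are guaranteed to converge. The additional number of products is at most $\sum_j\min\{\kappa^2\delta_j^2,\kappa\}$ up to logarithmic factors. On the classes in Corollary~\ref{cor:tight}, no method does substantially better in the worst case.

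Several questions remain. We have not determined the exact logarithmic factors. Nor have we determined the cost when each $\delta_j$ is bounded separately and the price is dominated by singular values below $\sigma$. There Theorem~\ref{thm:upper} and Remark~\ref{rem:tail} give two upper bounds, and Theorem~\ref{thm:lower} need not match either. Finally, we have counted only products in exact arithmetic. Whether calibration pays off for tomographic projector pairs depends on the singular values of their mismatch and on the cost of storage, and has not been tested here.

\end{document}
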